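# Learning Maximum Entropy Models of Arbitrary Order from Quantum Data at Any Constant Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the constraints of a maximum entropy model from classical samples is believed to take time $n^{\Omega(t)}$ when a constraint can couple $t$ of the $n$ variables. We show that the dependence on $t$ disappears when the data are copies of the amplitude-encoded state. Consider any binary model of constant width, with interactions of any order and at most $\Delta$ constraints per variable. We recover its constraints, multipliers and state to accuracy $\epsilon$ in time $n^{O(\log^2\Delta)}\tilde O(\epsilon^{-2})$. This is polynomial for bounded $\Delta$, and quasi-polynomial for every model with polynomially many constraints. With no bound on $\Delta$, we learn all single-site conditional distributions in time $n^{O(\log(1/\epsilon))}$. From classical samples, both tasks are at least as hard as learning parity with noise. The main tool is a Goldreich–Levin theorem for an unknown, strongly correlated distribution that needs only copies of its state.

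*Introduction* – A maximum entropy model is specified by its constraints and their Lagrange multipliers. On $\{\pm1\}^n$ every constraint expands in the parities $\chi_S(x)=\prod_{j\in S}x_j$, so the model and its amplitude encoding take the form

$$
p(x)\propto e^{H(x)},\qquad H=\sum_{S\ne\emptyset}\lambda_S\chi_S,\qquad |\psi\rangle=\sum_x\sqrt{p(x)}\,|x\rangle. \tag{1}
$$

These models are also called Markov random fields. We call $S$ a *constraint* if $\lambda_S\neq0$. Three parameters describe a model:

- The *order* $t$ is the largest size of a constraint.
- The *degree* is the largest number of constraints containing one variable. A variable of degree one can still interact with all the others.
- The *width* is $w(H)=\max_j\sum_{S\ni j}|\lambda_S|$. It acts as an inverse temperature, and constant width allows phase transitions and long-range order.

Zhuang et al. [1] built circuits for maximum entropy states and asked whether quantum computing gives a significant advantage in model calibration. Their proposal treats the constraints as prior knowledge and trains the multipliers against quantum data, with numerical evidence. The known computational barrier, however, lies in finding the constraints. Classical algorithms take time $n^{O(t)}$ [2,3]. A single unknown constraint already encodes learning parity with noise (LPN) [2,4], for which the standard algorithm takes time $2^{O(n/\log n)}$ [5].

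Quantum Fourier sampling finds a single parity easily [6,7], but a model with many constraints poses a different problem. Its state can have exponentially small overlap with the uniform superposition, and each Fourier sample is then a sum modulo two of many constraints. The known extension beyond the uniform distribution [8] undoes a product distribution one qubit at a time [9]. In calibration, the distribution that would have to be undone is the correlated model we are trying to learn.

In this letter we remove the dependence on the order at every constant width. We assume no geometry, correlation decay or rapid mixing.

Throughout, $\Lambda\ge1$ and $\Delta\ge2$ are known upper bounds on the width and degree, $n\ge2$, and accuracies lie in $(0,1/2]$. Implied constants may depend on $\Lambda$ unless stated otherwise. The encoding with amplitudes proportional to $p(x)$, also used in Ref. [1], is Eq. (1) with $2H$ in place of $H$, so it is covered too. All proofs are in the Supplemental Material (SM).

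*Constraint finder* – Measure any set $J$ of qubits of $|\psi\rangle$ in the Hadamard basis, and let $q_J$ be the outcome distribution. Our central estimate is that its overlap with the uniform distribution is exponentially small:

$$
\sum_b\sqrt{q_J(b)\,2^{-|J|}}\le e^{-c_\Lambda|J|}. \tag{2}
$$

The constant $c_\Lambda>0$ is independent of $n$, the order and the degree.

Eq. (2) lets us find all parities correlated with a given signal, in three steps. First, we estimate Hadamard-basis statistics on all sets of $d=O(\log(1/\gamma))$ qubits, where $\gamma$ is the correlation threshold. Second, on each such set we identify one pattern that no correlated parity can have. Third, we enumerate the parities that avoid all these patterns. The Sauer–Shelah lemma [10] leaves at most $(n+1)^d$ of them, although each may involve any number of variables.

A *heralded source* of a vector $\phi$ with $\|\phi\|\le1$ is a procedure that, with probability $\|\phi\|^2$, raises a flag and outputs $\phi/\|\phi\|$.

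**Theorem 1 (Constraint Finder).** *Let $H$ be unknown, with width at most $\Lambda$. Given copies of $|\psi\rangle$ and a heralded source of any $\phi$, one can output a list of $n^{O(\log(1/\gamma))}$ sets that, with probability at least $1-\xi$, contains every $S$ with*
$$|\langle\psi|Z_S|\phi\rangle|\ge\gamma,\qquad Z_S=\prod_{j\in S}Z_j.$$
*The algorithm uses $\gamma^{-O(1)}\log(n/\xi)$ copies and calls to the source, measures only in the Hadamard basis, and takes time $n^{O(\log(1/\gamma))}\log(2/\xi)$.*

For $\phi=F\psi$, with $F$ a bounded function, the matrix element is the correlation $\mathbb E_p[F\chi_S]$. Theorem 1 is therefore a Goldreich–Levin theorem [11] under an unknown distribution. Its exponent is optimal up to a constant, because the list can need $n^{\Omega(\log(1/\gamma))}$ entries.

The theorem also applies to labelled quantum examples $\sum_x\sqrt{p(x)}|x\rangle|f(x)\rangle$ with $f(x)=\pm1$. Measuring the label in the Hadamard basis yields $\psi$ or $f\psi$. Testing the resulting list on samples then learns parities agnostically under every distribution of bounded width.

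*Models of unbounded degree* – The conditional law of $x_i$ is determined by the local field

$$
h_i=\sum_{S\ni i}\lambda_S\chi_{S\setminus\{i\}},\qquad \mathbb E_p[x_i\mid x_{-i}]=\tanh h_i .
$$

Estimating $h_i$ is a logistic regression over $2^{n-1}$ features. The Frank–Wolfe method [12] solves it if one can find a feature correlated with the current residual, and Theorem 1 supplies that feature.

**Theorem 2 (Local Field Learner).** *Let $H$ have width at most $\Lambda$ and arbitrary order and degree. From $\epsilon^{-O(1)}n\log n$ copies of $|\psi\rangle$ and in time $n^{O(\log(1/\epsilon))}$, one can find explicit polynomials $g_1,\dots,g_n$ such that, with probability at least $0.99$,*
$$\mathbb E_p(g_i-h_i)^2\le\epsilon^2\quad\text{for every } i.$$

*Calibration with unknown constraints* – Accurate fields need not display the true constraints, since different polynomials can nearly agree under $p$. We extract the constraints with a recursion of depth $O(\log\Delta)$. We then cancel the current estimate coherently on a few qubits at a time. The remaining error becomes visible to first order, and another run of the recursion halves it. This gives the main result.

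**Theorem 3 (Calibration at Arbitrary Order).** *Let $H$ have width at most $\Lambda$, degree at most $\Delta$ and arbitrary order. From copies of $|\psi\rangle$, in time*
$$n^{O(\log^2\Delta)}\,\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon),$$
*one can find $\tilde H=\sum_S\tilde\lambda_S\chi_S$ such that, with probability at least $0.99$, every term of $\tilde H$ is a constraint of $H$ and*
$$\sum_S|\tilde\lambda_S-\lambda_S|\le\epsilon.$$
*In particular, the learned distribution and state satisfy $e^{-2\epsilon}\le\tilde p(x)/p(x)\le e^{2\epsilon}$ for all $x$, and $\|\tilde\psi-\psi\|\le e^\epsilon-1$.*

The algorithm measures one copy at a time and needs no lower bound on the nonzero multipliers. The constant in the exponent is at most $\exp(\exp(O(\Lambda)))$, as in Theorems 1 and 2. For small degree, a separate algorithm using pairs of copies removes the temperature from the exponent of $n$.

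**Theorem 4 (Two-Copy Calibration).** *Suppose also that every nonzero multiplier has magnitude at least a known $\alpha\in(0,1]$. Then one can find the exact set of constraints, and meet the guarantee of Theorem 3, in time $(ne^{\Lambda})^{O(\Delta)}\mathrm{poly}(1/\alpha,1/\epsilon)$. The implied constants are absolute.*

For bounded degree this remains polynomial up to width $\Lambda=O(\log n)$. Table I collects the results.

| Model class, of any order | What is learned | Time from quantum data |
|---|---|---|
| Constant width and degree | Constraints, multipliers, state | $\mathrm{poly}(n)\,\tilde O(\epsilon^{-2})$ |
| Constant width, $\mathrm{poly}(n)$ constraints | Constraints, multipliers, state | $n^{O(\log^2n)}\tilde O(\epsilon^{-2})$ |
| Constant width | All local fields | $n^{O(\log(1/\epsilon))}$ |
| Width $O(\log n)$, constant degree, gap $\alpha$ | Constraints, multipliers, state | $\mathrm{poly}(n,1/\alpha,1/\epsilon)$ |

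*Table I. From classical samples, every row is at least as hard as LPN, even for a quantum computer (SM, Sec. 6).*

*Conclusion* – Under the LPN assumption, quantum data give a superpolynomial advantage in calibrating maximum entropy models. The algorithms cover the whole class of bounded-width models, including those at low temperature.

The exponents in Theorems 1–3 are far too large for practical use. The state is also assumed to be supplied, and we do not claim that every such state is easy to prepare. We have not obtained polynomial time for unbounded degree. That question remains open, as does learning the full state with no sparsity assumption.

## References

[1] X.-N. Zhuang et al., *Statistics-informed parameterized quantum circuit via maximum entropy principle for data science and finance*, arXiv:2406.01335.

[2] A. Klivans and R. Meka, *Learning graphical models using multiplicative weights*, FOCS 2017.

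[3] L. Hamilton, F. Koehler and A. Moitra, *Information theoretic properties of Markov random fields, and their algorithmic applications*, NeurIPS 2017.

[4] G. Bresler, D. Gamarnik and D. Shah, *Structure learning of antiferromagnetic Ising models*, NeurIPS 2014.

[5] A. Blum, A. Kalai and H. Wasserman, J. ACM **50**, 506 (2003).

[6] E. Bernstein and U. Vazirani, SIAM J. Comput. **26**, 1411 (1997).

[7] A. Cross, G. Smith and J. Smolin, Phys. Rev. A **92**, 012327 (2015).

[8] N. Bshouty and J. Jackson, SIAM J. Comput. **28**, 1136 (1999).

[9] V. Kanade, A. Rocchetto and S. Severini, *Learning DNFs under product distributions via μ-biased quantum Fourier sampling*, arXiv:1802.05690.

[10] N. Sauer, J. Combin. Theory A **13**, 145 (1972); S. Shelah, Pacific J. Math. **41**, 247 (1972).

[11] O. Goldreich and L. Levin, STOC 1989; E. Kushilevitz and Y. Mansour, SIAM J. Comput. **22**, 1331 (1993).

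[12] M. Frank and P. Wolfe, Naval Res. Logist. Q. **3**, 95 (1956); M. Jaggi, *Revisiting Frank–Wolfe*, ICML 2013.

[13] G. Bresler, *Efficiently learning Ising models on arbitrary graphs*, STOC 2015.

[14] J. Gaitonde, A. Moitra and E. Mossel, *Bypassing the noisy parity barrier*, arXiv:2409.05284.

[15] L. Zhao, N. Guo, M.-X. Luo and P. Rebentrost, *Provable learning of quantum states with graphical models*, arXiv:2309.09235.

[16] S. Arunachalam and A. Dutt, *Tomography of quantum states with bounded extent*, arXiv:2606.07425.

[17] A. Bakshi, A. Liu, A. Moitra and E. Tang, *Learning quantum Hamiltonians at any temperature in polynomial time*, arXiv:2310.02243.

[18] L. Lewis, E. Tang and J. Wright, *Learning the structure of open quantum systems*, arXiv:2606.30358.

[19] T. Bergamaschi, *The stationarity test*, arXiv:2610.01074.

[20] R. Beigel, M. Kummer and F. Stephan, *Approximable sets*, Inf. Comput. **120**, 304 (1995).

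[21] P. Awasthi, V. Feldman and V. Kanade, *Learning using local membership queries*, COLT 2013.

[22] A. Wigderson and A. Yehudayoff, *Population recovery and partial identification*, FOCS 2012.

[23] A. Bakshi, A. Liu, A. Moitra and E. Tang, *Structure learning of Hamiltonians from real-time evolution*, FOCS 2024.

[24] K. Friedl, G. Ivanyos, F. Magniez, M. Santha and P. Sen, *Hidden translation and orbit coset in quantum computing*, STOC 2003.

[25] S. Arora and R. Ge, *New algorithms for learning in presence of errors*, ICALP 2011.

[26] Y. Chen, Q. Liu and M. Zhandry, *Quantum algorithms for variants of average-case lattice problems via filtering*, EUROCRYPT 2022.

[27] A. Childs and N. Wiebe, Quantum Inf. Comput. **12**, 901 (2012).

# Supplemental Material

## 1. Related works

### 1.1 Works on learning from classical data

Bresler [13] showed that Ising models can be learned efficiently without correlation decay. Refs. [2,3] treat order $t$ in time $n^{O(t)}$, and our definition of width is that of Klivans and Meka [2].

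Gaitonde, Moitra and Mossel [14] remove $t$ from the exponent of $n$ by observing a trajectory of Glauber dynamics. Their bounds still grow exponentially with $t$. A trajectory also shows pairs of nearby configurations, whereas our copies are independent.

### 1.2 Works on learning from quantum data

The closest predecessors of Theorem 1 are the Fourier sampling algorithms for uniform and product distributions [6–9]. In particular, the separation for a single parity is known. Our contribution is an algorithm for the entire model class.

Zhao et al. [15] learn states described by certain restricted Boltzmann machines. They measure in the computational basis, which produces classical samples. Ref. [16] learns states of bounded extent over a suitable class, such as stabilizer states. The states in Eq. (1) can have exponentially large stabilizer extent.

The algorithms of Refs. [17–19] for learning from mixed Gibbs states assume terms of bounded weight. For a diagonal Hamiltonian, a copy of the mixed Gibbs state is a classical sample, so the LPN barrier applies in that access model.

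To our knowledge, no earlier algorithm learns all bounded-width models of unrestricted order from copies of the state in quasi-polynomial time.

### 1.3 Works whose techniques are used here

Fourier buckets come from Ref. [11], and enumeration from forbidden patterns appears in the theory of approximable sets [20]. Local flips under smooth distributions were used for learning in Ref. [21]. Lemma 7 adapts the halving idea of Wigderson and Yehudayoff [22].

Cancelling an estimate to halve its error is used for real-time evolution in Ref. [23]. Theorem 4 uses linearization [24,25] after a measurement that excludes an outcome, a combination found in Refs. [24,26].

The main new ingredient is Eq. (2), together with its use to exclude patterns.

## 2. Finding Correlated Parities via the Constraint Finder

### 2.1 Notation

For $f=\sum_S\hat f(S)\chi_S$, put
$$\|f\|_{\rm W}=\sum_S|\hat f(S)|,\qquad \|f\|_p=(\mathbb E_pf^2)^{1/2}=\|f\psi\|.$$
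The Walsh norm $\|\cdot\|_{\rm W}$ is submultiplicative and bounds the supremum norm. We write $\sigma=\operatorname{sech}\Lambda$.

For $z\subseteq[n]$, let $x^z$ be $x$ with the coordinates in $z$ flipped. Put $f^z(x)=f(x^z)$ and $X_z=\prod_{j\in z}X_j$. For $B\subseteq A$, the *bucket* $(A,B)$ is the family of sets $S$ with $S\cap A=B$. The part of $f$ in this bucket is

$$
f_{A,B}=\sum_{S\cap A=B}\hat f(S)\chi_S=2^{-|A|}\sum_{z\subseteq A}(-1)^{|z\cap B|}f^z. \tag{S1}
$$

Since $|H^z-H|\le2\Lambda|z|$, a change of variables gives $\|f^z\|_p\le e^{\Lambda|z|}\|f\|_p$. Hence

$$
\|f_{A,B}\|_p\le e^{\Lambda|A|}\|f\|_p. \tag{S2}
$$

On amplitude vectors, the map (S1) is the projector $\Pi_{A,B}$ onto the outcome $X_j=-1$ for $j\in B$ and $X_j=+1$ for $j\in A\setminus B$. It satisfies

$$
\Pi_{A,B}Z_S=Z_S\Pi_{A,B\triangle(S\cap A)}. \tag{S3}
$$

Arithmetic and rotations are carried out to precision inverse polynomial in the total running time. This costs polylogarithmic factors, which the stated bounds absorb.

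### 2.2 Select a weakly interacting subset

For $R\subseteq[n]$, let $a(R)=\sum_{|S\cap R|\ge2}|\lambda_S|$ be the total strength of the interactions within $R$.

**Lemma 5 (Thinning).** *Let $\kappa>0$ and $L=\lceil6\Lambda/\kappa\rceil$. Every $J\subseteq[n]$ has a subset $R$ with*
$$\kappa|R|-a(R)\ge\kappa2^{-L}|J|.$$

*Proof.* For $l=0,\dots,L-1$, let $R_l$ contain each element of $J$ independently with probability $\pi_l=2^{-l}$. Fix $S$ with $s=|S\cap J|\ge1$, and put $u_l=\pi_ls$. A union bound over pairs gives

$$
\pi_l^{-1}\Pr[|S\cap R_l|\ge2]\le\pi_l^{-1}\min(1,u_l^2)=s\min(u_l,u_l^{-1}).
$$

The numbers $u_l$ are distinct terms of a sequence $(2^mu)_{m\in\mathbb Z}$ with $u\in(1/2,1]$. Summing two geometric series gives
$$\sum_l\min(u_l,u_l^{-1})\le2u+1/u\le3.$$
Also $\sum_S|\lambda_S||S\cap J|\le\Lambda|J|$. Therefore

$$
\sum_{l=0}^{L-1}\pi_l^{-1}\,\mathbb E\,a(R_l)\le3\Lambda|J|.
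$$

Some $l$ thus has $\mathbb E\,a(R_l)\le3\Lambda\pi_l|J|/L\le\kappa\pi_l|J|/2$. For that $l$,
$$\mathbb E[\kappa|R_l|-a(R_l)]\ge\kappa\pi_l|J|/2\ge\kappa2^{-L}|J|.$$
Some realization of $R_l$ is at least as good as this expectation. ∎

### 2.3 Bound the overlap with the uniform distribution

For any vector $\phi$, define
$$
\mathcal B_J(\phi)=2^{-|J|/2}\sum_{B\subseteq J}\|\Pi_{J,B}\phi\|.
$$
The left side of Eq. (2) is $\mathcal B_J(\psi)$. The function $\mathcal B_J$ is a norm, and (S3) shows that it is invariant under every $Z_S$. Consequently

$$
\mathcal B_J(f\phi)\le\|f\|_{\rm W}\,\mathcal B_J(\phi). \tag{S4}
$$

Applying Cauchy–Schwarz to the outcomes on $J\setminus R$, and then to those on $R$, gives

$$
\mathcal B_J(\phi)\le\mathcal B_R(\phi)\le\|\phi\|\qquad(R\subseteq J). \tag{S5}
$$

**Lemma 6 (Overlap bound).** *Eq. (2) holds for every $J$, with*
$$c_\Lambda=\frac{\sigma^2}{8}\,2^{-\lceil48\Lambda/\sigma^2\rceil}.$$

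*Proof.* Take $\kappa=\sigma^2/8$, let $R$ be given by Lemma 5, and put $a=a(R)$. Write $H=H_1+H_2$, where $H_2$ contains the terms meeting $R$ in at least two coordinates. Then $\|H_2\|_{\rm W}=a$.

Let $\psi_1$ be the normalized state of $H_1$, so that
$$\psi=\frac{e^{H_2/2}\psi_1}{\|e^{H_2/2}\psi_1\|}.$$
The denominator is at least $e^{-a/2}$, and $\|e^{H_2/2}\|_{\rm W}\le e^{a/2}$. By (S4),

$$
\mathcal B_R(\psi)\le e^{a}\,\mathcal B_R(\psi_1). \tag{S6}
$$

Let $q$ be the distribution of the outcomes $b\in\{\pm1\}^R$ when the operators $X_j$, $j\in R$, are measured on $\psi_1$. Measuring the other qubits in the computational basis first does not change $q$.

Once those qubits are fixed, $H_1$ is a constant plus $\sum_{j\in R}u_jx_j$, with $|u_j|\le\Lambda$. The remaining state is a product state with $\langle X_j\rangle=\operatorname{sech}u_j\ge\sigma$. So $q$ is a mixture of product distributions whose coordinates all have mean at least $\sigma$.

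Put $m(b)=\prod_{j\in R}(1-\sigma b_j/2)$. By Cauchy–Schwarz,

$$
\mathcal B_R(\psi_1)^2\le\mathbb E_q[m]\;\mathbb E_{\rm unif}[1/m]
\le\left(\frac{1-\sigma^2/2}{1-\sigma^2/4}\right)^{|R|}\le e^{-\sigma^2|R|/4}.
$$

Combining this with (S5), (S6) and Lemma 5 gives
$$\mathcal B_J(\psi)\le e^{a-\kappa|R|}\le e^{-c_\Lambda|J|}.\qquad∎$$

**Remark.** The subset $R$ depends on the unknown model, but it is used only in the analysis. The proof allows arbitrary correlations among the qubits outside $R$, which is why it applies at low temperature.

### 2.4 Exclude patterns and enumerate

We use the Sauer–Shelah lemma [10] in the following form. Suppose that for every $d$-element set $J\subseteq[m]$, some subset of $J$ is not of the form $S\cap J$ with $S\in\mathcal L$. Then the family $\mathcal L\subseteq2^{[m]}$ has at most $\sum_{l<d}\binom ml$ members.

**Proof of Theorem 1.** Set $d=\lceil c_\Lambda^{-1}\ln(4/\gamma)\rceil$. If $d>n$, output all $2^n<2^d$ sets. Assume from now on that $d\le n$.

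**Correctness.** For $|J|=d$ and $T\subseteq J$, define
$$
\Omega_J(T)=\sum_{B\subseteq J}\|\Pi_{J,B}\psi\|\,\|\Pi_{J,B\triangle T}\phi\|.
$$
Inserting $\sum_B\Pi_{J,B}=I$ and using (S3) gives, for every $S$,

$$
|\langle\psi|Z_S|\phi\rangle|\le\Omega_J(S\cap J). \tag{S7}
$$

Lemma 6 and (S5) bound the average over patterns:

$$
2^{-d}\sum_{T\subseteq J}\Omega_J(T)=\mathcal B_J(\psi)\,\mathcal B_J(\phi)\le\gamma/4 .
$$

Estimate every $\Omega_J(T)$ to within $\gamma/4$, and let $T_J$ minimize the estimate on $J$. Then $\Omega_J(T_J)\le3\gamma/4$. Output

$$
\mathcal L=\{S\subseteq[n]: S\cap J\ne T_J\text{ for all }J\text{ with }|J|=d\}.
$$

By (S7), this list contains every $S$ with $|\langle\psi|Z_S|\phi\rangle|\ge\gamma$.

**Error analysis.** Measure all qubits of each copy, and of each output of the source, in the Hadamard basis. The numbers $\|\Pi_{J,B}\psi\|^2$ and $\|\Pi_{J,B}\phi\|^2$ are probabilities of observed events, where the second event includes the flag.

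Put $\zeta=2^{-d}(\gamma/8)^2$. By Hoeffding's inequality and a union bound,
$$O\big(\zeta^{-2}[d\log(2n)+\log(1/\xi)]\big)=\gamma^{-O(1)}\log(n/\xi)$$
trials estimate all these probabilities to within $\zeta$, with probability at least $1-\xi$.

For fixed $J$, take square roots of the empirical frequencies. The two resulting vectors have norm at most one. Since $|\sqrt s-\sqrt{s'}|^2\le|s-s'|$, each is within Euclidean distance $\gamma/8$ of its true value. Their shifted inner products therefore estimate all $\Omega_J(T)$ to within $\gamma/4$.

**Complexity.** Let $\mathcal L_m$ consist of the subsets of $[m]$ that avoid $T_J$ for every $d$-element set $J\subseteq[m]$. The Sauer–Shelah lemma gives $|\mathcal L_m|\le(n+1)^d$.

Every member of $\mathcal L_{m+1}$ restricts to a member of $\mathcal L_m$. We can thus build $\mathcal L_{m+1}$ by checking both extensions of each member against at most $n^d$ patterns. This produces $\mathcal L_n=\mathcal L$ in time $n^{O(d)}$. ∎

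## 3. Learning the Local Fields

**Proof of Theorem 2.** Fix $i$ and write $h=h_i$. Let $\mathcal K$ be the set of real functions that do not depend on $x_i$ and have Walsh norm at most $\Lambda$. It is convex and contains $h$. For $g\in\mathcal K$, define

$$
\ell(g)=\mathbb E_p[\ln\cosh g-x_ig],\qquad F_g=\tfrac12(x_i-\tanh g),\qquad D(g)=\ell(g)-\ell(h).
$$

The second derivative of $\ln\cosh$ lies in $[\sigma^2,1]$ on $[-\Lambda,\Lambda]$. For $g,g+u\in\mathcal K$ we therefore have

$$
\tfrac{\sigma^2}{2}\|u\|_p^2\le\ell(g+u)-\ell(g)+2\,\mathbb E_p[F_gu]\le\tfrac12\|u\|_p^2. \tag{S8}
$$

Since $\mathbb E_p[F_h\mid x_{-i}]=0$, it follows that

$$
\tfrac{\sigma^2}{2}\|g-h\|_p^2\le D(g)\le2\,\mathbb E_p[F_g(h-g)],\qquad D(0)\le\Lambda^2/2. \tag{S9}
$$

Set $\gamma=\sigma^2\epsilon^2/(14\Lambda^2)$. Starting from $g=0$, repeat the next two steps $\lceil\gamma^{-1}\ln(1/\gamma)\rceil$ times.

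**Step 1. Find a direction.** The function $F_g$ is known and bounded by one. Rotating an ancilla by an angle computed from $x$ turns a copy of $\psi$ into a heralded source of $F_g\psi$. Apply Theorem 1 with threshold $\gamma$, and discard the sets containing $i$.

Estimate the listed correlations $\mathbb E_p[F_g\chi_S]$ to within $\gamma$ from computational-basis samples. Among $0$ and the listed functions $\pm\Lambda\chi_S$, choose $v$ with the largest estimated value of $\mathbb E_p[F_gv]$. Then

$$
\mathbb E_p[F_gv]\ge\max_{v'\in\mathcal K}\mathbb E_p[F_gv']-2\Lambda\gamma. \tag{S10}
$$

Indeed, the maximum is attained at some $\pm\Lambda\chi_S$. If it is at least $\Lambda\gamma$, then $S$ is listed and (S10) follows from the estimation error. Otherwise (S10) holds because the chosen $v$ has a nonnegative estimate, and hence true value at least $-\Lambda\gamma$.

**Step 2. Update the field.** Replace $g$ by $g'=(1-\gamma)g+\gamma v\in\mathcal K$. By (S8)–(S10),

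$$
D(g')\le D(g)-2\gamma\,\mathbb E_p[F_g(v-g)]+2\Lambda^2\gamma^2\le(1-\gamma)D(g)+6\Lambda^2\gamma^2 .
$$

After the last iteration, $D(g)\le7\Lambda^2\gamma$. By (S9), $\|g-h\|_p\le\epsilon$.

There are $\epsilon^{-O(1)}$ iterations per site, and each adds at most one term to $g$. Use fresh copies in each iteration, and divide the allowed failure probability equally among all iterations and sites. Theorem 1 and Hoeffding's inequality then give the stated copy and time bounds. ∎

## 4. Recovering the Constraints and Multipliers

Fix the parameters
$$
k=\lfloor\log_2\Delta\rfloor+1,\qquad K=(3\Delta e^\Lambda)^k,\qquad \Gamma=2\Delta K(4\Delta)^k .
$$
Thus $\Delta<2^k$ and $\log\Gamma=O(\log^2\Delta)$. None of them depends on $n$.

### 4.1 Control the coefficients of a sparse function

**Lemma 7 (Sparse stability).** *If $f$ has at most $\Delta$ terms, then $\|f\|_{\rm W}\le K\|f\|_p$.*

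*Proof.* Put $K_r=(3\Delta e^\Lambda)^r$. We show by induction that $\|f\|_{\rm W}\le K_r\|f\|_p$ whenever $f$ has at most $\Delta$ terms and fewer than $2^r$ terms. For $r=0$, the function is zero.

Let $r\ge1$. For each coordinate $j$, one of the two buckets $(\{j\},\emptyset)$ and $(\{j\},\{j\})$ contains fewer than $2^{r-1}$ terms of $f$. Choose such a bucket. By induction and (S2), its coefficients have magnitude at most $K_{r-1}e^\Lambda\|f\|_p$.

Exactly one subset $S^*$ of $[n]$ lies in none of the chosen buckets. The coefficients other than that of $S^*$ have total magnitude
$$m\le\Delta K_{r-1}e^\Lambda\|f\|_p.$$
Since $\|\chi_{S^*}\|_p=1$, the triangle inequality gives $|\hat f(S^*)|\le\|f\|_p+m$. Hence $\|f\|_{\rm W}\le\|f\|_p+2m\le K_r\|f\|_p$. ∎

### 4.2 Recover the model from approximate buckets

**Definition 8 (Surrogate).** A *surrogate* for $(A,B)$ with error $\beta$ and scale $N$ is a known operator $O=\sum_{z\subseteq A}a_zX_z$ such that
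$$\|O\psi-H_{A,B}\psi\|\le\beta.$$
Here the $a_z$ are explicit real functions, with known bounds on $\|a_z\|_\infty$ whose sum is at most $N$.

A linear combination of unitaries [27] block-encodes $O/N$ using $O(2^{|A|})$ evaluations of the $a_z$. Applied to $\psi$, it succeeds with probability $\|O\psi\|^2/N^2$. A Hadamard test estimates $\langle\psi|Z_SO|\psi\rangle/N$, and computational-basis samples estimate $\mathbb E_p[\chi_Sf]$ for a known $f$.

A surrogate with error $\eta/2$ therefore lets us estimate either of

$$
\|H_{A,B}\|_p,\qquad \mathbb E_p[\chi_S(H_{A,B}-f)] \tag{S11}
$$

to within $\eta$, with failure probability $\xi$. The cost is $O((N+\|f\|_\infty)^2\eta^{-2}\log(2/\xi))$ copies. For the norm we use Bernstein's inequality, by which the square root of an empirical frequency over $m$ trials has error $O(\sqrt{\log(2/\xi)/m})$.

**Lemma 9 (Recovery from surrogates).** *Let $0<\eta\le1/\Gamma$. Using $n^{O(k)}$ estimates of the form (S11), each accurate to $\eta$, one can find $\tilde H$ whose terms are all constraints of $H$ and which satisfies*
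$$w(H-\tilde H)\le\Gamma\eta.$$
*Every estimate has $B\ne\emptyset$, $|A|\le k+1$ and $\|f\|_\infty\le\Lambda+1$.*

*Proof.* Put $e_r=2K\eta(4\Delta)^r$. We define a procedure $\mathrm{Rec}(A,B,r)$ that either returns a polynomial or fails.

For $r=0$, estimate $\|H_{A,B}\|_p$. Return zero if the estimate is at most $\eta$, and fail otherwise.

For $r\ge1$, proceed as follows.

1. For each $j\notin A$, run $\mathrm{Rec}$ at level $r-1$ on the two children $(A\cup\{j\},B)$ and $(A\cup\{j\},B\cup\{j\})$. If both fail for some $j$, fail. Otherwise choose one successful child for each $j$.
2. Let $S^*$ be the unique set in $(A,B)$ that lies in none of the chosen children. Give each other set in $(A,B)$ the coefficient returned by the first chosen child containing it. Call the resulting polynomial $f$.
3. Estimate $\mathbb E_p[\chi_{S^*}(H_{A,B}-f)]$, obtaining $c$. Return $f+c\chi_{S^*}$ if $|c|>2\Delta e_{r-1}$, and return $f$ otherwise.

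We call the procedure only with $B\neq\emptyset$, so each bucket contains at most $\Delta$ constraints.

*Accuracy.* We claim that a successful call at level $r$ returns only true constraints in its bucket, with every coefficient accurate to $e_r$.

At level zero, success implies $\|H_{A,B}\|_p\le2\eta$, so Lemma 7 proves the claim. At level $r\ge1$, induction covers all sets other than $S^*$ and gives
$$
\|H_{A,B}-\lambda_{S^*}\chi_{S^*}-f\|_{\rm W}\le\Delta e_{r-1}.
$$
It follows that
$$|c-\lambda_{S^*}|\le\eta+\Delta e_{r-1}\le2\Delta e_{r-1}.$$
If the term is kept, then $\lambda_{S^*}\ne0$. If it is dropped, then $|\lambda_{S^*}|\le4\Delta e_{r-1}=e_r$. This proves the claim. For $r\le k$ it also gives $\|f\|_\infty\le\Lambda+\Delta e_k\le\Lambda+1$.

*Success.* A call at level $r$ succeeds if its bucket has fewer than $2^r$ constraints. At level zero such a bucket has no constraints, so its estimated norm is at most $\eta$. At higher levels, each $j$ has a child with fewer than $2^{r-1}$ constraints, and that child succeeds by induction.

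Now run $\mathrm{Rec}(\{i\},\{i\},k)$ for every $i$. All these calls succeed because $\Delta<2^k$. Take $\tilde\lambda_S$ from the call with $i=\min S$. Only true constraints appear, so
$$w(H-\tilde H)\le\Delta e_k=\Gamma\eta.$$
The recursion has depth $k$ and branching at most $2n$, which gives the stated number of estimates. ∎

### 4.3 Cancel the current estimate

**Lemma 10 (Second-order surrogate).** *Suppose that $\tilde H$ is known and $w(H-\tilde H)\le\delta$. Let $\emptyset\ne B\subseteq A$ with $|A|\delta\le1$. Then*
$$
O=\tilde H_{A,B}+2^{1-|A|}\sum_{z\subseteq A}(-1)^{|z\cap B|}\,e^{(\tilde H-\tilde H^z)/2}X_z
$$
*is a surrogate for $(A,B)$ with error $2|A|^2\delta^2$ and scale $\Lambda+1+2e^{(\Lambda+1)|A|}$.*

*Proof.* Put $G=H-\tilde H$. Since $X_z\psi=e^{(H^z-H)/2}\psi$,
$$
e^{(\tilde H-\tilde H^z)/2}X_z\psi=e^{(G^z-G)/2}\psi .
$$
The exponent on the right has magnitude at most $|A|\delta\le1$. Therefore
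$$
e^{(G^z-G)/2}=1+\tfrac12(G^z-G)+E_z,\qquad |E_z|\le|A|^2\delta^2 .
$$

Because $B\ne\emptyset$, the signed sum over $z$ annihilates the terms $1$ and $-G/2$. By (S1), the term $G^z/2$ contributes $G_{A,B}$. Hence
$$O\psi=(H_{A,B}+E)\psi,\qquad |E|\le2|A|^2\delta^2.$$
The bound on the scale follows from $w(\tilde H)\le\Lambda+1$ and $B\neq\emptyset$. ∎

### 4.4 End-to-end analysis

**Proof of Theorem 3.** Put $\delta_0=1/(8(k+1)^2\Gamma)$.

**Step 1. Obtain an initial model.** Run Theorem 2, with failure probability reduced to $0.005$, at accuracy
$$\epsilon_0=e^{-\Lambda(k+1)}\frac{\delta_0}{2\Gamma}.$$
If $i\in B$, then $H_{A,B}=(x_ih_i)_{A,B}$. By (S2), multiplication by $(x_ig_i)_{A,B}$ is a surrogate with error $\delta_0/(2\Gamma)$ and scale $\Lambda$ whenever $|A|\le k+1$. Lemma 9 with $\eta=\delta_0/\Gamma$ gives $\tilde H$ with $w(H-\tilde H)\le\delta_0$.

**Step 2. Halve the error.** Suppose that $w(H-\tilde H)\le\delta\le\delta_0$, and set $\eta=\delta/(2\Gamma)$. Lemma 10 supplies surrogates with error at most
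$$2(k+1)^2\delta^2\le\frac{\delta}{4\Gamma}=\frac\eta2.$$
Lemma 9 then returns a new estimate with $w(H-\tilde H)\le\delta/2$. Repeat until $\delta\le\epsilon/n$.

**Error analysis.** Every estimate contains only true constraints. The final one satisfies
$$\|H-\tilde H\|_{\rm W}\le n\,w(H-\tilde H)\le\epsilon.$$
Thus $|H-\tilde H|\le\epsilon$ pointwise, and the logarithms of the two normalizing constants also differ by at most $\epsilon$. This gives the bound on $\tilde p/p$. Taking square roots gives the bound on $\|\tilde\psi-\psi\|$.

**Complexity.** Since $\log(1/\epsilon_0)=O(\log^2\Delta)$, Step 1 takes time $n^{O(\log^2\Delta)}$. Step 2 runs at most $\lceil\log_2(n/\epsilon)\rceil$ times. Each run makes $n^{O(\log\Delta)}$ estimates, with scale $\Delta^{O(1)}$ and accuracy $\eta\ge\epsilon/(2n\Gamma)$. Its surrogates can be evaluated efficiently because $\tilde H$ has at most $n\Delta$ terms.

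Use fresh copies for each estimate, and divide the remaining failure probability equally among them. The total time is $n^{O(\log^2\Delta)}\epsilon^{-2}\mathrm{polylog}(1/\epsilon)$. ∎

## 5. Calibration from Pairs of Copies

**Proof of Theorem 4.** Fix $i$, write $h=h_i$, and identify configurations of the other variables with $\mathbb F_2^{n-1}$. Let $U$ be the span of the indicator vectors of $S\setminus\{i\}$, over all constraints $S\ni i$. Put $r=\dim U\le\Delta$ and $V=U^\perp$. The field $h$ is constant on each coset of $V$.

**Step 1. Sample vectors outside $V$.** On two copies, measure all qubits except $i$ in the computational basis, obtaining $u$ and $v$. The remaining qubit of the first copy is proportional to $(e^{h(u)/2},e^{-h(u)/2})$, and similarly for the second.

Test whether these two qubits are in the singlet state. The test accepts with probability

$$
\frac{\sinh^2\big((h(u)-h(v))/2\big)}{2\cosh h(u)\cosh h(v)}. \tag{S12}
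$$

Record $u+v$ if it accepts. By (S12), a recorded vector never lies in $V$.

**Step 2. Determine $U$.** Let $P$ be a multilinear polynomial over $\mathbb F_2$ of degree at most $\Delta$, with $P(z_0)=1$ for some $z_0\notin V$. The function $h(u)-h(u+z_0)$ has a Walsh coefficient of magnitude at least $2\alpha$. It therefore has magnitude at least $2\alpha$ at some point $u_0$. Consider

$$
Q(u,v)=\mathbf 1_V(u+u_0)\,\mathbf 1_V(v+u_0+z_0)\,P(u+v).
$$

This polynomial has degree at most $3\Delta$ and equals one at $(u_0,u_0+z_0)$.

Choose a monomial of maximum degree in the multilinear form of $Q$. However the other variables are fixed, some assignment to the variables of this monomial gives $Q=1$. Each measured bit takes either value with probability at least $\beta=(1+e^{2\Lambda})^{-1}$, conditional on any other bits. Hence $\Pr[Q=1]\ge\beta^{3\Delta}$.

When $Q=1$, the probability (S12) is at least $\alpha^2\sigma^2/2$. So one trial records a vector with $P=1$ with probability at least $\alpha^2\sigma^2\beta^{3\Delta}/2$.

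There are at most $2^{n^\Delta}$ choices of $P$. By a union bound, $O(n^\Delta\alpha^{-2}\sigma^{-2}\beta^{-3\Delta})$ trials per site eliminate all of them, at all sites, with probability at least $0.995$. The polynomials of degree at most $\Delta$ that vanish on the recorded vectors are then exactly those supported in $V$.

A nonzero polynomial of degree $s$ equals one on at least a $2^{-s}$ fraction of the cube, by the same monomial argument. It follows that $\mathbf 1_V$ is the unique nonzero solution of least degree. Gaussian elimination finds it in time $n^{O(\Delta)}$. A second linear system gives
$$U=\{y:(y\cdot z)\,\mathbf 1_V(z)=0\text{ for all }z\}.$$

**Step 3. Fit the multipliers.** Run the iteration of Sec. 3 with $\mathcal K$ restricted to the parities indexed by $U$, using $U$ as the list in every iteration. This needs only computational-basis samples. It gives $\|g-h\|_p\le\epsilon'$ in time $\mathrm{poly}(n,2^\Delta,e^\Lambda,1/\epsilon')$.

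Some set of $r$ coordinates distinguishes all members of $U$. By (S2), every coefficient of $g-h$ therefore has magnitude at most $e^{\Lambda\Delta}\epsilon'$. Choose
$$\epsilon'=e^{-\Lambda\Delta}\min\{\alpha/3,\ \epsilon/(n\Delta)\},$$
and discard the coefficients of magnitude below $\alpha/2$. Exactly the true constraints remain. There are at most $n\Delta$ of them, so taking each multiplier from the site $i=\min S$ gives total error at most $\epsilon$. ∎

## 6. Lower Bounds

**Proposition 11 (List size and classical hardness).**

*(a) For $1/n\le\gamma\le1/2$ and large $n$, the list in Theorem 1 can require $n^{\Omega(\log(1/\gamma))}$ entries.*

*(b) Any classical or quantum algorithm that meets the accuracy guarantee of Theorem 2, 3 or 4 from classical samples also solves LPN at constant noise rate, with polynomial overhead.*

*Proof.* (a) Take $H=\sum_jx_j$ and $\phi=\psi$. Then $\langle\psi|Z_S|\phi\rangle=(\tanh1)^{|S|}$. Every set of size at most $\ln(1/\gamma)/\ln\coth1$ must be listed.

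(b) This is the reduction of Refs. [2,4]. An LPN sample is a pair $(x,y)$, where $x$ is uniform and $y$ is $\chi_S(x)$ flipped with probability $\nu\in(0,1/2)$. Its law is proportional to $e^{\lambda y\chi_S(x)}$, with $\tanh\lambda=1-2\nu$. This model has one constraint and constant width $\lambda$.

Take $\epsilon=\min\{\lambda/3,1/2\}$. The outputs of Theorems 3 and 4 display $S$ directly. The output of Theorem 2 for the variable $y$ is within $\lambda/3$ of $\lambda\chi_S$ in the uniform $L^2$ norm. By Parseval's identity, $S$ is its only term with a coefficient of magnitude above $\lambda/2$. ∎

**Remark.** The states in part (b) have constant filling rate and are easy to prepare when $S$ is known. If LPN has no quantum polynomial-time algorithm, the first and last rows of Table I give a superpolynomial advantage. If it has no quantum quasi-polynomial-time algorithm, all four rows do.
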